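# On a direct proof of the construction of a partially non-anticipative multiselector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha$ be a multifunction between two sets of functions on a set $T$, and let $\mathcal H$ be a finite chain of subsets of $T$. D. A. Serkov proved that the greatest $\mathcal H$-non-anticipative multiselector of $\alpha$ is obtained by applying one explicit operator for each member of $\mathcal H$, from the largest to the smallest. We prove this theorem in full generality, in a few lines and with no auxiliary lemma. The proof rests on one observation: a witness found at some step cannot be removed at that step or later, provided that the pair it serves survives. We also reprove Serkov's feasibility criterion for the step-by-step procedure on a finite partition of an interval. The argument extends, without topological assumptions, to infinite chains in which every non-empty subfamily has a greatest member.

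## Introduction

Let $\Omega$ and $Z$ be non-empty sets of functions on a time interval $T$, and let $\alpha$ be a multifunction (m/f) from $\Omega$ to $Z$. In control terms, $\Omega$ consists of disturbances, $Z$ consists of trajectories, and $\alpha(\omega)$ lists the acceptable responses to $\omega$. Suppose that $T$ is cut into finitely many steps, and that the disturbance on each step is disclosed only when that step begins. The controller must then extend the trajectory step by step, without revising its past, and end with an acceptable response.

Two questions arise: when can this be done, and how are the responses found? Serkov answered both in [1]. By Theorem 1 of [1], the procedure is feasible exactly when $\alpha$ has a non-empty-valued multiselector that is non-anticipative at the ends of the steps. By Theorem 2 of [1], the main result, the greatest multiselector that is non-anticipative at these instants is a finite superposition of explicit operators. Our numbering and comparisons refer to the arXiv text [1]; we have not seen the text of the journal version [2].

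The proof in [1] develops the theory of these operators. It obtains the greatest multiselector as a union (Lemma 1), determines the range and fixed points of a single operator (Lemma 2), and shows that an operator for a smaller set preserves non-anticipativity on a larger one (Lemma 3 and Corollary 2). Each property is then carried through the remaining operators in turn.

Here none of these statements is needed. We regard the superposition as a list of tests on pairs $(\omega,h)$ and examine only its final result. A surviving pair passed each test because it had witnesses at that moment. From that test onward, no test can distinguish the pair from those witnesses, so they survive too. This is non-anticipativity. Since the non-anticipativity of intermediate m/f is never used, the same argument covers infinite chains that are well-ordered by reverse inclusion. Operator-by-operator preservation does not by itself reach that case, because non-anticipativity can be lost in a decreasing intersection.

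The construction and Theorems 1 and 2 below are due to Serkov, who relates the construction to the backward procedures of differential games [3, 4] and to Chentsov's iterations [5, 6]. Our test is the condition that defines Chentsov's operator $\Gamma$, taken for one set (see [7, Sec. 4.4]). The fact that a test sees only restrictions of functions is also used inside Lemmas 2 and 3 of [1]. The simplification comes from using it once, for all remaining tests together. The maximality half of the proof is the standard argument (compare [9, Lemma 2.3]), and our proof of Theorem 1 shortens the one in [1]. Single ordered passes are also familiar in constraint satisfaction as directional arc consistency [8], which Apt [9, Secs. 9, 10] treats through semi-commuting operators. No result from these works is used in our proofs.

Sec. 1 fixes notation, and Sec. 2 defines feasibility. Sec. 3 introduces partial non-anticipativity and proves the feasibility criterion. Sec. 4 contains the proof of the main theorem and its extension. The examples in Sec. 5 show the role of the order of the tests, and Sec. 6 concludes.

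## 1 Definitions and notation

Fix non-empty sets $T$, $X$, $Y$ and non-empty sets of functions $\Omega\subset Y^T$, $Z\subset X^T$. The sign $\subset$ allows equality, and $\triangleq$ means equality by definition. A *chain* is a non-empty family of non-empty subsets of $T$ that is totally ordered by inclusion.

Let $A\subset T$. We write $(f|A)$ for the restriction of a function $f$ to $A$, and $(F|A)\triangleq\{(f|A): f\in F\}$ for a set $F$ of functions. We write $f\sim_A g$ if $(f|A)=(g|A)$.

An m/f $\alpha$ assigns to each $\omega\in\Omega$ a set $\alpha(\omega)\subset Z$, possibly empty. We identify $\alpha$ with its graph
$$\{(\omega,h)\in\Omega\times Z\mid h\in\alpha(\omega)\}.$$
Thus inclusions and intersections of m/f are pointwise. A *multiselector* of $\alpha$ is any m/f $\beta\subset\alpha$.

## 2 Feasibility of the step-by-step procedure

Whenever a partition is mentioned, $T=[t_0,\vartheta]$ is a real interval. Elsewhere $T$ is arbitrary. For a partition $\Delta=\{t_0=\tau_0<\dots<\tau_n=\vartheta\}$ put $H_i\triangleq[\tau_0,\tau_i]$ and $\mathcal H_\Delta\triangleq\{H_1,\dots,H_n\}$. Call a tuple $(\omega_1,\dots,\omega_n)\in\Omega^n$ *consistent* if $\omega_i\sim_{H_i}\omega_{i+1}$ for all $i<n$.

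Following [1, Sec. 2], the conditions $(\alpha,\Delta)$ are *feasible* if $\alpha$ has multiselectors $\phi_1,\dots,\phi_n$ such that, for every consistent tuple, all the sets $\phi_i(\omega_i)$ are non-empty and
$$(\phi_i(\omega_i)|H_i)=(\phi_{i+1}(\omega_{i+1})|H_i),\qquad 1\le i<n.\tag{1}$$

Given such multiselectors, the controller responds to an unknown disturbance $\bar\omega$ as follows. At step $i$ it learns some $\omega_i\sim_{H_i}\bar\omega$, and these disturbances form a consistent tuple. It starts with any $h_1\in\phi_1(\omega_1)$. By (1), it can always continue with some $h_{i+1}\in\phi_{i+1}(\omega_{i+1})$ such that $h_{i+1}\sim_{H_i}h_i$. Since $H_n=T$, it ends with $h_n\in\alpha(\bar\omega)$.

## 3 Partially non-anticipative mappings: the feasibility criterion

An m/f $\beta$ is *$A$-non-anticipative* if
$$\omega\sim_A\omega'\ \Rightarrow\ (\beta(\omega)|A)=(\beta(\omega')|A)\qquad\forall\omega,\omega'\in\Omega.\tag{2}$$
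It is *$\mathcal H$-non-anticipative* if (2) holds for every $A\in\mathcal H$.

**Theorem 1** ([1, Theorem 1]). *Let $\alpha$ be an m/f and $\Delta$ a finite partition of $T=[t_0,\vartheta]$. Feasibility of $(\alpha,\Delta)$ is equivalent to the existence of a non-empty-valued $\mathcal H_\Delta$-non-anticipative multiselector of $\alpha$.*

*Proof.* 1. If $\beta$ is such a multiselector, take $\phi_1=\dots=\phi_n=\beta$. Then (1) follows from (2).

2\. Conversely, let $\phi_1,\dots,\phi_n$ be as in the definition of feasibility. Constant tuples are consistent, so $\phi_n$ is non-empty-valued. Fix $i<n$ and $\omega\in\Omega$. For any $\omega'\sim_{H_i}\omega$, the tuple made of $i$ copies of $\omega$ followed by $n-i$ copies of $\omega'$ is consistent. Restricting its equalities (1) with indices $i,\dots,n-1$ to $H_i$ gives
$$(\phi_i(\omega)|H_i)=(\phi_n(\omega')|H_i).$$
The left side does not depend on $\omega'$, so $\phi_n$ is $H_i$-non-anticipative. For $H_n=T$, condition (2) holds for every m/f. ∎

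## 4 A construction of the greatest partially non-anticipative multiselector

For an m/f $\gamma$ and a set $A\subset T$, define the *test set*
$$S_A[\gamma]\triangleq\bigl\{(\omega,h)\in\Omega\times Z\ \big|\ \forall\omega'\sim_A\omega\ \ \exists h'\sim_A h:\ (\omega',h')\in\gamma\bigr\},\tag{3}$$
where $\omega'$ ranges over $\Omega$ and $h'$ over $Z$. We call the pairs $(\omega',h')$ in (3) *witnesses* for $(\omega,h)$. The condition in (3) involves $\omega$ and $h$ only through their restrictions to $A$, and it becomes weaker as $\gamma$ grows.

The operator of [1] is
$$\langle\gamma\rangle_A(\omega)\triangleq\Bigl\{h\in\gamma(\omega)\ \Big|\ (h|A)\in\bigcap_{\omega'\sim_A\omega}(\gamma(\omega')|A)\Bigr\},$$
that is, $\langle\gamma\rangle_A=\gamma\cap S_A[\gamma]$. Since $\sim_A$ is symmetric, the equality in (2) may be replaced by an inclusion. So definition (2) reads
$$\beta\text{ is $A$-non-anticipative}\iff\beta\subset S_A[\beta].\tag{4}$$

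We state the main theorem for arbitrary $T$, as in [1, Remark 2]. The existence of the greatest multiselector is part of the conclusion.

**Theorem 2** ([1, Theorem 2]). *Let $\alpha$ be an m/f and $\mathcal H=\{H_1\subset\dots\subset H_k\}$ a finite chain. Then*
$$\phi\triangleq\langle\dots\langle\alpha\rangle_{H_k}\dots\rangle_{H_1}$$
*is the greatest $\mathcal H$-non-anticipative multiselector of $\alpha$.*

*Proof.* Put $\alpha_{k+1}\triangleq\alpha$ and, for $i=k,\dots,1$, put $S_i\triangleq S_{H_i}[\alpha_{i+1}]$ and $\alpha_i\triangleq\alpha_{i+1}\cap S_i$. Then $\phi=\alpha_1\subset\alpha$, and
$$\phi=\alpha_{i+1}\cap S_i\cap\dots\cap S_1,\qquad 1\le i\le k.\tag{5}$$

1\. Let $(\omega,h)\in\phi$ and $\omega'\sim_{H_i}\omega$. Since $(\omega,h)\in S_i$, there is $h'\sim_{H_i}h$ with $(\omega',h')\in\alpha_{i+1}$. The two pairs agree on each of $H_1,\dots,H_i$, so $(\omega',h')$ lies in $S_1,\dots,S_i$ because $(\omega,h)$ does. By (5), $(\omega',h')\in\phi$. Thus $\phi$ is $H_i$-non-anticipative for every $i$.

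2\. Let $\beta\subset\alpha$ be $\mathcal H$-non-anticipative. If $\beta\subset\alpha_{i+1}$, then $\beta\subset S_{H_i}[\beta]\subset S_i$ by (4), and so $\beta\subset\alpha_i$. Starting from $i=k$, we reach $\beta\subset\alpha_1=\phi$. ∎

From now on, $\langle\alpha\rangle_{\mathcal H}$ denotes the greatest $\mathcal H$-non-anticipative multiselector of $\alpha$.

**Corollary 1.** *For a finite partition $\Delta$ of $T=[t_0,\vartheta]$, the conditions $(\alpha,\Delta)$ are feasible if and only if $\phi=\langle\dots\langle\alpha\rangle_{H_n}\dots\rangle_{H_1}$ is non-empty-valued. In that case the procedure of Sec. 2 can be run with $\phi_1=\dots=\phi_n=\phi$.*

*Proof.* By Theorem 2, $\phi$ is an $\mathcal H_\Delta$-non-anticipative multiselector of $\alpha$ that contains all the others. So one of them is non-empty-valued exactly when $\phi$ is. Now apply Theorem 1 and step 1 of its proof. ∎

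Step 1 in the proof of Theorem 2 does not use finiteness of the chain. Suppose only that every non-empty subfamily of the chain $\mathcal H$ has a greatest member. Then $\mathcal H$ is well-ordered by reverse inclusion, and recursion from larger sets to smaller ones defines
$$\alpha^A\triangleq\alpha\cap\bigcap_{B\in\mathcal H,\ B\supsetneq A}S^B,\qquad S^A\triangleq S_A[\alpha^A],\qquad A\in\mathcal H.\tag{6}$$
An intersection over the empty family is understood as $\Omega\times Z$. Each member of $\mathcal H$ is again used once.

**Theorem 3.** *Let $\alpha$ be an m/f and $\mathcal H$ a chain in which every non-empty subfamily has a greatest member. Then $\phi\triangleq\alpha\cap\bigcap_{A\in\mathcal H}S^A$ is the greatest $\mathcal H$-non-anticipative multiselector of $\alpha$.*

*Proof.* Since $\mathcal H$ is a chain, (6) gives
$$\phi=\alpha^A\cap\bigcap_{B\in\mathcal H,\ B\subset A}S^B,\qquad A\in\mathcal H.\tag{7}$$

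1\. Let $A\in\mathcal H$, $(\omega,h)\in\phi$ and $\omega'\sim_A\omega$. Since $(\omega,h)\in S^A$, there is $h'\sim_Ah$ with $(\omega',h')\in\alpha^A$. The two pairs agree on every $B\subset A$, so $(\omega',h')$ lies in every set $S^B$ occurring in (7). Hence $(\omega',h')\in\phi$, and $\phi$ is $A$-non-anticipative.

2\. Let $\beta\subset\alpha$ be $\mathcal H$-non-anticipative. If $\beta\not\subset\phi$, take the greatest $A\in\mathcal H$ with $\beta\not\subset S^A$. Then $\beta\subset\alpha^A$ by (6), and (4) gives $\beta\subset S_A[\beta]\subset S^A$, a contradiction. ∎

**Corollary 2.** *For any m/f $\alpha$ and any strictly decreasing sequence $A_1\supsetneq A_2\supsetneq\dots$ of subsets of $T$,*
$$\langle\alpha\rangle_{\{A_1,A_2,\dots\}}=\bigcap_{k\ge1}\langle\alpha\rangle_{\{A_1,\dots,A_k\}}.\tag{8}$$

*Proof.* By Theorem 2 and (6), the $k$-th term on the right is $\alpha\cap S^{A_1}\cap\dots\cap S^{A_k}$. Intersect over $k$ and apply Theorem 3. ∎

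## 5 Examples

### 5.1 Example 1

The operators do not commute, as is shown in [1, Sec. 5.2]. The following small example shows how a witness is lost when they are applied in the wrong order.

Let $T=\{1,2,3\}$, $H_1=\{1\}$, $H_2=\{1,2\}$, and write functions on $T$ as binary words. Put $\Omega=\{000,001,010\}$, $Z=\{000,010\}$ and
$$\alpha(000)=\alpha(010)=\{000\},\qquad\alpha(001)=\{010\}.$$
All the words agree on $H_1$ and all values of $\alpha$ are non-empty, so $\langle\alpha\rangle_{H_1}=\alpha$. The disturbances $000$ and $001$ agree on $H_2$, while their responses do not. Hence $\langle\langle\alpha\rangle_{H_1}\rangle_{H_2}$ consists of the single pair $(010,000)$, and it is not $H_1$-non-anticipative. The second test has kept this pair and removed its witnesses over $000$ and $001$. The order prescribed by Theorem 2 gives the empty m/f.

### 5.2 Example 2

Let $T=\mathbb N=\{1,2,\dots\}$ and $A_k=\{1,\dots,k\}$. Let $e_m$ be the indicator function of $\{t\in T\mid t\ge m\}$, and let $e_\infty\equiv0$. Put
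$$Z=\{e_m\mid m\in\mathbb N\},\qquad\Omega=Z\cup\{e_\infty\},\qquad\alpha(e_m)=\{e_m\}\ \ (m\in\mathbb N),\qquad\alpha(e_\infty)=Z.$$
Two distinct disturbances agree on $A_k$ exactly when both indices exceed $k$, and then both vanish on $A_k$. So $\gamma_k\triangleq\langle\alpha\rangle_{A_k}$ is given by
$$\gamma_k(e_m)=\{e_m\}\ \ (m\in\mathbb N),\qquad\gamma_k(e_\infty)=\{e_j\mid j\in\mathbb N,\ j>k\}.$$
For $l\le k$ and $l<m\le\infty$, the set $(\gamma_k(e_m)|A_l)$ consists of the zero function alone. Thus $\gamma_k$ is $A_l$-non-anticipative for all $l\le k$. By (4) the remaining operators leave it unchanged, and Theorem 2 gives $\gamma_k=\langle\alpha\rangle_{\{A_1,\dots,A_k\}}$.

The m/f $\bigcap_k\gamma_k$ is empty at $e_\infty$ and non-empty at $e_2$, although $e_2\sim_{A_1}e_\infty$. So a decreasing intersection of $A_1$-non-anticipative m/f need not be $A_1$-non-anticipative. It also follows that (8) can fail for an increasing sequence of sets.

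## 6 Conclusion

The proofs of Theorems 2 and 3 use only that the relations $\sim_A$ are equivalence relations on $\Omega$ and on $Z$ which become finer as $A$ grows. With (3) and (4) taken as definitions, they therefore apply to any such relations, for instance to equality almost everywhere on initial intervals. For chains containing an infinite strictly increasing sequence, (6) is no longer a well-founded recursion, and we claim no one-pass construction. The iterative descriptions in [6, 7] address that general case.
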